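\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{R}_{\ge 0}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\fract}{\mathrm{frac}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\Force}{\mathsf{Force}}
\newcommand{\until}{\mathbin{\triangleright}}
\newcommand{\Circ}{\mathfrak{C}}
\newcommand{\Reals}{\mathfrak{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Binary Reachability in Timed Games}
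\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reachability relation of a timed automaton is definable in linear
arithmetic over the integers and reals. We study its counterpart in timed
games, where a controller must force the play from one configuration to
exactly another. This relation is effectively definable if some clock is
reset only at integer values, and it is effectively definable in every game
if targets are confined to a fixed rational grid. Both results extend to all
timed $\mu$-calculus properties of a single target configuration. Without
either assumption, definability fails with two clocks. We characterise the
relations that then arise on the unit cube, allowing auxiliary clocks that
start and end at zero. They are exactly those that are inductively definable
in second-order arithmetic, decidable on rational points in exponential time
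with linear exponent, and invariant under regions when the target is
rational. Whether some configuration at a given location can be forced is
undecidable in general. It is EXPSPACE-complete if some clock is reset only
at integer values, or if the target must be integral.
\end{abstract}

\section{Introduction}
The region construction of Alur and Dill~\cite{AD94} underlies most of what
can be decided about timed systems, but it answers only questions whose
constants are fixed in advance. The theorem of Comon and Jurski~\cite{CJ99}
goes further. It describes, by a formula of linear arithmetic, all pairs of
configurations of a timed automaton that are joined by a run. Both ends of a
run can thus be treated as unknowns. Quaas, Shirmohammadi and
Worrell~\cite{QSW17} found a simpler proof, applied it to a temporal logic
with real-valued parameters, and proposed extending the analysis to timed
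games.

In a game some edges belong to an adversary. The reachability relation is
replaced by the \emph{forcing relation}, which holds between two
configurations if the controller has a strategy that leads every play from
the first to the second. The proofs in~\cite{QSW17,FQSW20} do not apply to
this relation, for two reasons. They recover the integer parts of the final
valuation by counting along one run, whereas a strategy has many plays. They
also add a reference clock that is never reset. This costs nothing for a
run, which has a definite duration. In a game it changes the question, since
the controller must then announce the time of arrival in advance.

We show that the first obstacle can always be overcome and that the second
is real. Our contributions are as follows.
\begin{itemize}
\item The Comon--Jurski theorem holds for every timed game when targets lie
on a fixed rational grid. It holds for arbitrary real targets when the game
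has a \emph{phase clock}, that is, a clock that is reset only at integer
values, if at all. In both cases forcing can be replaced by any timed
$\mu$-calculus property of one target configuration
(Theorem~\ref{thm:def}).

\item For unrestricted games we give an exact description of the forcing
relations on the unit cube, up to auxiliary clocks that start and end at
zero (Theorem~\ref{thm:char}). Three conditions are plainly necessary, and
we prove them sufficient. In particular, the set of configurations that can
be forced need not be Borel.

\item It is undecidable whether the controller can force some configuration
at a given location. With a phase clock, or for integral targets, the
problem is EXPSPACE-complete (Theorem~\ref{thm:steer}).
\end{itemize}

The first result rests on the following observation. A target with $n$
unknown coordinates appears to compare $n$ clocks with parameters, and three
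such clocks normally lead to undecidability~\cite{AHV93}. However, consider
the clock with the largest target value. Each of its resets fixes a schedule
for the final resets of all other clocks, and for those clocks it suffices
to remember whether they are on schedule. The game thereby becomes a
finite-state process that scans a word describing the target and may restart
at any moment. Monadic second-order logic over words does the rest.

For the second result we use the fractional parts of the target. Without a
phase clock, a fresh attempt to hit the target can begin at any point of the
circle $\R/\Z$, so each coordinate of the target acts on this circle as a
rotation. We show that games evaluate all inductive definitions over the
resulting structure. Rational rotations yield a finite ordered grid, on
which induction captures polynomial time. An irrational rotation yields a
copy of second-order arithmetic.

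\subsection{Related Work}
Other proofs and extensions of the Comon--Jurski theorem are due to
Dima~\cite{Dima02}, Dang~\cite{Dang03}, and Clemente and
Lasota~\cite{CL21}. All concern a single player. Fr\"anzle \emph{et
al.}~\cite{FQSW20} store the initial valuation in fresh clocks. We use their
device to store the fractional parts of the target.

Timed games with a fixed rational target are solved by the region
construction~\cite{MPS95,CDFLL05}. Jurdzi\'nski and Trivedi~\cite{JT07}
compute optimal arrival times as a function of the initial valuation. We
know of no earlier treatment in which the target configuration is unknown.

Timed automata with integer parameters are decidable when only one clock is
compared with parameters~\cite{AHV93,BBLS15}. Bruy\`ere and
Raskin~\cite{BR07} analyse branching-time properties of such automata, in
discrete time, using Presburger arithmetic. Section~\ref{sec:abs} can be
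read as showing that a single target needs only one parametric clock. The
flags used there adapt the standard removal of diagonal
constraints~\cite{BPDG98}.

Our constructions of games use several known ideas. Letting the adversary
demand a destructive test is common in weighted timed games~\cite{BBR05}.
Miller~\cite{Miller00} encodes counters by multiples of an irrational
constant in the guards; our guards contain only integers. The link between
games and inductive definitions is classical~\cite{Mos74,HK84}. The
EXPSPACE lower bound adapts the argument of Jan\v{c}ar, Osi\v{c}ka and
Sawa~\cite{JOS18} for countdown games.

\subsection{Organisation}
Section~\ref{sec:main} gives the definitions and states the results.
Section~\ref{sec:abs} proves definability, Section~\ref{sec:ind} proves the
characterisation, and Section~\ref{sec:steer} treats complexity. One
construction is verified in the appendix.

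\section{Main Definitions and Results}\label{sec:main}

\subsection{Timed Games}
A \emph{timed automaton} $\A$ has finite sets of locations, clocks and
edges. An edge $e=\tuple{\ell,g,\lambda,\ell'}$ consists of two locations, a
set $\lambda$ of clocks to be reset, and a \emph{guard} $g$. A guard is a
conjunction of constraints $x<j$, $x=j$ and $x>j$, with $x$ a clock and
$j\in\N$. Constants are written in binary.

A \emph{configuration} $\gamma=\tuple{\ell,\nu}$ consists of a location and
a valuation of the clocks in $\RP$. We write $\nu_i$ for the value of clock
$x_i$, and $\gamma+d$ for the result of adding $d\ge0$ to all clocks. The
edge $e$ above is \emph{enabled} at $\tuple{\ell,\nu}$ if $\nu$ satisfies
$g$. It then leads to $e(\gamma)=\tuple{\ell',\nu[\lambda\leftarrow0]}$. The
\emph{order type} $\tp(\nu)$ records which clocks have fractional part zero
and how the fractional parts of all clocks compare with one another.

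A \emph{timed game} is a timed automaton in which each edge is either
\emph{controllable} or \emph{uncontrollable}. We use the usual semantics of
controller synthesis~\cite{MPS95,CDFLL05}. In a round starting at $\gamma$,
Controller proposes a delay $d\ge0$, optionally followed by a controllable
edge enabled at $\gamma+d$. Environment either accepts the proposal or takes
an uncontrollable edge enabled at $\gamma+d'$ for some $d'\in[0,d]$. The
configuration $\gamma$ \emph{forces} a set $T$ if Controller has a strategy
under which every play from $\gamma$ is in $T$ after finitely many rounds.
The \emph{forcing relation} between locations $\ell$ and $\ell'$ is
\[ \{(\nu,\nu') : \tuple{\ell,\nu}\text{ forces }\{\tuple{\ell',\nu'}\}\}. \]
If all edges are controllable, this is the reachability relation.

More general properties are expressed in a version of the timed
$\mu$-calculus~\cite{HNSY94}:
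\begin{align*}
\varphi ::={}& \ell \mid g \mid \tgt \mid Z \mid \neg\varphi \mid
\varphi\vee\varphi\\
&\mid \tuple{e}\varphi \mid \varphi\until\varphi \mid \mu Z.\varphi .
\end{align*}
Fixed-point variables must occur positively. The proposition $\tgt$ denotes
a given set of configurations. The formula $\tuple{e}\varphi$ holds at
$\gamma$ if $e$ is enabled and $e(\gamma)$ satisfies $\varphi$. The formula
$\varphi\until\psi$ holds at $\gamma$ if, for some $d\ge0$, $\psi$ holds at
$\gamma+d$ and $\varphi$ holds at $\gamma+d'$ for all $d'\in[0,d]$.

Let $C(Z)$ say that some enabled controllable edge leads into $Z$, and let
$U(Z)$ say that every enabled uncontrollable edge does. The configurations
that force $\tgt$ are defined by the usual attractor formula
\[ \Force \;=\; \mu Z.\ \tgt\vee\bigl(U(Z)\until(Z\vee C(Z))\bigr). \]

\subsection{Linear Arithmetic}
We use the two-sorted language $\mathcal{L}_{\R,\Z}$ of~\cite{QSW17}. Its
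atomic formulas are linear inequalities among real variables, and linear
inequalities and congruences among integer variables. Its theory is
decidable. A set $X\subseteq\RP^m$ is \emph{definable} if some formula holds
of $(\floor{v},\fract(v))$ exactly when $v\in X$. A bounded definable set is
a finite union of convex polyhedra, and a definable set of integer vectors
is Presburger definable.

\subsection{Definability of the Forcing Relation}
A clock $x$ is a \emph{phase clock} if every edge that resets it has a
conjunct of the form $x=j$ in its guard. Examples are a clock that is never
reset and the clock of a periodic timer. Prescribing the final value of a
phase clock fixes the duration of the play modulo~$1$.

\begin{theorem}\label{thm:def}
Let $\A$ be a timed automaton with $n$ clocks, let $\ell,\ell'$ be
locations, and let $\varphi$ be a closed formula. Let $R_\varphi$ consist of
the pairs $(\nu,\nu')$ such that $\tuple{\ell,\nu}$ satisfies $\varphi$ when
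$\tgt$ denotes $\{\tuple{\ell',\nu'}\}$.
\begin{enumerate}
\item If $\A$ has a phase clock, then $R_\varphi$ is effectively definable.
\item For every $\A$ and every integer $m\ge1$, the restriction of
$R_\varphi$ to $\nu'\in\frac1m\N^n$ is effectively definable.
\end{enumerate}
The defining formulas are quantifier-free. For a timed game and
$\varphi=\Force$ they can be computed in doubly exponential time.
\end{theorem}

The Comon--Jurski theorem follows from the first item by adding a reference
clock and projecting it away. For games with a phase clock, the theorem
decides all first-order questions about forcing. For instance, one can
compute the set of durations $\theta$ for which Controller can return some
configuration to itself in exactly $\theta$ time units.

The next two examples show that the hypotheses are needed.

\begin{example}\label{ex:one}
Consider the game with clocks $x,y$, controllable edges
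\begin{gather*}
\ell_0\longrightarrow\ell_1,\qquad
\ell_1\xrightarrow{\,y\leftarrow0\,}\ell_0,\\
\ell_0\xrightarrow{\,x=1\,\wedge\,y=0\,}\ell_2,\qquad
\ell_2\xrightarrow{\,x\leftarrow0\,}\ell_3,
\end{gather*}
and one uncontrollable edge $\ell_1\xrightarrow{\,x\leftarrow0\,}\ell_3$.
Start at $\tuple{\ell_0,\zero}$ and take the target $\tuple{\ell_3,(0,p)}$.
Environment can end the play whenever it is in $\ell_1$, so Controller may
be there only when $y=p$. Hence $y$ is reset only at multiples of $p$. If
Environment never moves, Controller must pass the guard $x=1\wedge y=0$.
The target can therefore be forced if and only if
$p\in\{1,\frac12,\frac13,\ldots\}$. This set is not definable.
\end{example}

\begin{example}\label{ex:two}
Replace the two edges through $\ell_2$ by a controllable edge from $\ell_0$
to $\ell_3$ with guard $y=0$. For positive integers $a,b$, the same
reasoning shows that $\tuple{\ell_0,\zero}$ forces the set
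$\{\tuple{\ell_3,(0,a)},\tuple{\ell_3,(b,0)}\}$ if and only if $a$ divides
$b$. So the second item of Theorem~\ref{thm:def} fails for targets that
consist of two configurations.
\end{example}

\subsection{Games without a Phase Clock}
A \emph{positive system} over a first-order structure is a finite list of
rules $P_j(\bar u_j)\Leftarrow\varphi_j(\bar u_j)$. Here the $P_j$ are new
predicate symbols, and the $\varphi_j$ are first-order formulas in which
these symbols occur only positively. An \emph{inductive formula} is a
positive system together with one more such formula, which is evaluated in
the least solution of the system. A relation on the reals is
\emph{inductive} if it is defined by an inductive formula, without
parameters, over
\[ \Reals=(\R,+,\cdot,<,\Z). \]
The structure $\Reals$ is a standard presentation of second-order
arithmetic, so every relation definable in second-order arithmetic is
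inductive.

A relation $R\subseteq[0,1)^n\times[0,1)^n$ is \emph{realised} by a timed
game with at least $n$ clocks and locations $\ell,\ell'$ if, for all
$\nu,p\in[0,1)^n$,
\[ (\nu,p)\in R \iff \tuple{\ell,(\nu,\zero)}\text{ forces }
\{\tuple{\ell',(p,\zero)}\}. \]

\begin{theorem}\label{thm:char}
A relation $R\subseteq[0,1)^n\times[0,1)^n$ is realised by some timed game
if and only if it satisfies the following conditions.
\begin{enumerate}
\item[(a)] $R$ is inductive.
\item[(b)] Membership in $R$ of a rational point written with $\beta$ bits
is decidable in time $2^{O(\beta)}$.
\item[(c)] If $p$ is rational with least common denominator $b$, then
whether $(\nu,p)\in R$ depends on $\nu$ only through $\floor{b\nu}$ and
$\tp(b\nu)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:wild}
For each of the following sets $Y\subseteq[0,1)$ there is a timed game in
which, for $p\in[0,1)$, $\tuple{\ell,\zero}$ forces
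$\{\tuple{\ell',(p,\zero)}\}$ if and only if $p\in Y$:
\begin{enumerate}
\item $Y=\{1/m : m\in A,\ m\ge2\}$, where membership of $m$ in
$A\subseteq\N$ is decidable in time polynomial in $m$;
\item any set $Y$ of irrationals that is first-order definable in $\Reals$
without parameters.
\end{enumerate}
In particular, there is a game for which $Y$ is not Borel. If ZFC is
consistent, there is a game for which the Lebesgue measurability of $Y$ is
independent of ZFC.
\end{corollary}

\subsection{The Steering Problem}
The \emph{steering problem} asks, given a timed game and locations
$\ell,\ell'$, whether $\tuple{\ell,\zero}$ forces $\{\tuple{\ell',\nu'}\}$
for some valuation $\nu'$. In other words, can Controller bring the system
into a state that is known beforehand? With one player this is just
reachability of a location.

\begin{theorem}\label{thm:steer}
The steering problem is undecidable. It is EXPSPACE-complete for games with
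a phase clock. It is also EXPSPACE-complete for arbitrary games if $\nu'$ is
required to be integral.
\end{theorem}

\section{A Family of Finite Abstractions}\label{sec:abs}

\subsection{Prescribing the Integer Parts}
Let $\A$ be a timed automaton with clocks $x_1,\ldots,x_n$ and possibly
others. For $k\in\N^n$ and a set $S$ of pairs of a location and an order
type, put
\begin{multline*}
T(k,S)=\{\tuple{\ell,\nu} : (\ell,\tp(\nu))\in S\\
\text{and }\floor{\nu_i}=k_i\text{ for }1\le i\le n\}.
\end{multline*}

\begin{proposition}\label{prop:core}
Given $\A$, $S$, a location $\ell$ and a closed formula $\varphi$, one can
compute a quantifier-free definition of the set of pairs $(\nu,k)$ such that
$\tuple{\ell,\nu}$ satisfies $\varphi$ when $\tgt$ denotes $T(k,S)$.
\end{proposition}

To prove this we split the vectors $k$ into finitely many quantifier-free
definable \emph{cases}. A case first specifies an index of a largest entry
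of $k$. After renaming clocks we take this index to be $1$, and write
\[ K=k_1+1,\qquad D_i=k_1-k_i\quad(1\le i\le n). \]
Thus $0\le D_i<K$. The case also specifies the numbers $\min(D_i,2)$. From
now on we fix a case.

\subsection{The Oldest Clock}
Let $c\ge1$ bound the constants in $\A$ and $\varphi$. For a valuation $\nu$
and $1\le i\le n$, the \emph{flag} $f_i(\nu)$ is the number
\[ D_i-\floor{\nu_1-\nu_i} \]
if this number is $0$ or $1$, and is $\bot$ otherwise. The \emph{state} of a
configuration $\tuple{\ell,\nu}$ consists of
\begin{itemize}
\item the location $\ell$ and the order type $\tp(\nu)$,
\item the number $\min(\floor{\nu(x)},c+1)$ for each clock $x$,
\item the flags $f_1(\nu),\ldots,f_n(\nu)$.
\end{itemize}
The set $Q$ of all tuples of this form has exponential size and does not
depend on $k$. The \emph{position} of the configuration is
$\min(\floor{\nu_1},K)$. Let $\alpha$ map a configuration to its state and
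position. We call the elements of $Q\times\{0,\ldots,K\}$ \emph{vertices}.
The \emph{label} of a position $h$ records which of the equations
\[ h=K,\quad h=K-1,\quad h=D_i,\quad h=D_i-1 \]
hold.

\begin{lemma}\label{lem:abs}
There are a partial function $\hat e$ on vertices for each edge $e$, a
function $\nxt$ on vertices, and a set $\hat T$ of vertices, such that the
following hold for every configuration $\gamma$.
\begin{enumerate}
\item The edge $e$ is enabled at $\gamma$ if and only if $\hat e$ is defined
at $\alpha(\gamma)$, and then $\alpha(e(\gamma))=\hat e(\alpha(\gamma))$.
\item The half-line $\RP$ splits into consecutive nonempty intervals
$I_0,I_1,\ldots$ such that $\alpha(\gamma+d)=\nxt^j(\alpha(\gamma))$ for
$d\in I_j$.
\item $\gamma\in T(k,S)$ if and only if $\alpha(\gamma)\in\hat T$.
\end{enumerate}
The function $\hat e$ moves to position $0$ if $e$ resets $x_1$, and keeps
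the position otherwise. The function $\nxt$ increases the position by $0$
or~$1$. Apart from the numerical value of the position, the behaviour of
$\hat e$, $\nxt$ and $\hat T$ at $(q,h)$ is computable from the case, the
state $q$ and the label of $h$.
\end{lemma}

\begin{proof}
Let $\gamma=\tuple{\ell,\nu}$.

1) The state determines whether a guard holds. It also determines the effect
of a reset on the order type and on the truncated integer parts. The flag
$f_i$ is unchanged if neither $x_1$ nor $x_i$ is reset. Otherwise the number
that defines it becomes
\[
\begin{cases}
D_i & \text{if both clocks are reset},\\
D_i+\lceil\nu_i\rceil & \text{if only $x_1$ is reset},\\
D_i-\floor{\nu_1} & \text{if only $x_i$ is reset}.
\end{cases}
\]
In the first two lines the new flag is determined by $\min(D_i,2)$ and the
state. In the third line it is $0$ at position $D_i$, it is $1$ at position
$D_i-1$, and it is $\bot$ elsewhere. This includes position $K$, because
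$D_i<K$.

2) Let $I_0,I_1,\ldots$ be the maximal intervals on which
$(\floor{\nu+d},\tp(\nu+d))$ is constant. The order type on $I_j$ determines
the order type on $I_{j+1}$ and the set of clocks whose integer part grows
by one. Delays do not affect flags. The position grows exactly when $x_1$ is
in that set and the position is not $K$.

3) We have $\floor{\nu_1}=k_1$ exactly at position $K-1$. Assume that this
holds. Let $\varepsilon_i$ be $1$ if $\fract(\nu_1)<\fract(\nu_i)$, and $0$
otherwise. Then
\[ D_i-\floor{\nu_1-\nu_i}=\floor{\nu_i}-k_i+\varepsilon_i. \]
Hence $\floor{\nu_i}=k_i$ if and only if $f_i(\nu)=\varepsilon_i$. This is a
property of the state, as is $(\ell,\tp(\nu))\in S$.
\end{proof}

\subsection{From Fixed Points to Arithmetic}
Recall that weak monadic second-order logic over $(\N,<)$, or WS1S,
translates effectively into finite automata~\cite{Buchi60}. Suppose that a
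WS1S formula has only first-order free variables. Its automaton reads a word
with a bounded number of marked positions, separated by blocks of a single
letter. The effect of a block is an ultimately periodic function of its
length. The formula is therefore effectively equivalent to a quantifier-free
Presburger formula.

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Interpret formulas over the vertices as follows. Locations and guards are
read off the state, $\tgt$ denotes $\hat T$, and $\tuple{e}$ is inverse
image under $\hat e$. The formula $\psi_1\until\psi_2$ holds at $v$ if, for
some $j$, $\psi_2$ holds at $\nxt^j(v)$ and $\psi_1$ holds at $\nxt^i(v)$
for all $i\le j$.

By Lemma~\ref{lem:abs}, the map $\alpha^{-1}$ respects the atoms and
commutes with $\tuple{e}$ and $\until$. It also commutes with complements
and arbitrary unions, and hence with the approximants of least fixed points.
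By induction on formulas, $\gamma$ satisfies $\varphi$ if and only if
$\alpha(\gamma)$ does.

A set of vertices is a $Q$-indexed family of subsets of $\{0,\ldots,K\}$.
By the last part of Lemma~\ref{lem:abs}, $\hat e$, $\nxt$ and $\hat T$ are
first-order definable in $(\N,<)$ from $K,D_1,\ldots,D_n$. The operator
$\until$ is itself a least fixed point, and a least fixed point is the
intersection of all sets closed under the corresponding operator. So for
each $q\in Q$ there is a WS1S formula $\chi_q(h,K,D_1,\ldots,D_n)$ saying
that $(q,h)$ satisfies $\varphi$. Convert it to a quantifier-free Presburger
formula.

Within the fixed case, the required definition is the disjunction over
$q\in Q$ of the statements that $\tuple{\ell,\nu}$ has state $q$ and
\[ \chi_q\bigl(\min(\floor{\nu_1},K),K,D_1,\ldots,D_n\bigr). \]
These statements are quantifier-free in $\floor{\nu}$, $\fract(\nu)$ and
$k$. For the flags, use
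$\floor{\nu_1-\nu_i}=\floor{\nu_1}-\floor{\nu_i}-\varepsilon_i$.
\end{proof}

\subsection{The Forcing Formula}
We can now prove Theorem~\ref{thm:def}, except for the time bound, which is
established in Section~\ref{sec:sweep}.

\begin{proof}[Proof of Theorem~\ref{thm:def}]
1) Let $x_n$ be a phase clock. Add clocks $y_0,\ldots,y_n$ that are neither
tested nor reset. With the convention $\nu'_0=0$, give $y_i$ the initial
value
\begin{equation}\label{eq:mem}
\fract(\nu_n-\nu'_n+\nu'_i).
\end{equation}
Let $J$ be the set of extended configurations in which
\[ y_i-x_n\equiv\nu'_i-\nu'_n\pmod 1\qquad(0\le i\le n). \]
It contains the initial configuration. Since $x_n$ is a phase clock, it is
closed under delays and edges.

Let $S$ say that the location is $\ell'$, that $\fract(y_0)=0$, and that
$\fract(y_i)=\fract(x_i)$ for $1\le i\le n$. Within $J$, the condition on
$y_0$ is equivalent to $x_n\equiv\nu'_n\pmod 1$, and it implies
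$y_i\equiv\nu'_i\pmod 1$ for all $i$. Hence a configuration in $J$ lies in
$T(\floor{\nu'},S)$ if and only if forgetting the new clocks gives
$\tuple{\ell',\nu'}$. Forgetting the new clocks commutes with delays and
edges, so it preserves the truth of $\varphi$ on $J$.

Now apply Proposition~\ref{prop:core}, substituting $\floor{\nu'}$ for $k$
and~\eqref{eq:mem} for the initial value of $y_i$. The latter has integer
part $0$. It differs from $\fract(\nu_n)-\fract(\nu'_n)+\fract(\nu'_i)$ by
$-1$, $0$ or $1$, and linear inequalities determine which. The resulting
formula is quantifier-free.

2) Multiply all constants in $\A$ and $\varphi$ by $m$. This replaces $\nu$
by $m\nu$ and the target by $T(m\nu',S)$, where $S$ says that the location
is $\ell'$ and all fractional parts are zero. Apply
Proposition~\ref{prop:core}. Once the numbers $\floor{m\,\fract(\nu_i)}$ and
$m\,\fract(\nu'_i)$ are fixed, the integer and fractional parts of $m\nu$
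and $m\nu'$ are linear in those of $\nu$ and $\nu'$. There are finitely many
choices for these numbers.
\end{proof}

In the second part of the proof we may instead take $k=\floor{m\nu'}$ for an
arbitrary real $\nu'$, and let $S$ allow all order types at $\ell'$. Thus
the forcing relation of every game is contained in an effectively definable
relation whose pairs can be forced with an error of less than $1/m$ in each
clock.

\section{Inductive Definitions on the Circle}\label{sec:ind}
In this section we prove Theorem~\ref{thm:char}. For $\nu,p\in[0,1)^n$
consider the structure
\[ \Circ_{\nu,p}=\bigl([0,1),<,0,\nu_1,\ldots,\nu_n,
\sigma_1,\ldots,\sigma_n\bigr), \]
where $\sigma_i(u)=\fract(u+p_i)$.

\subsection{From Inductive Definitions to Games}\label{sec:game}
\begin{lemma}\label{lem:game}
From an inductive sentence $\Phi$ one can compute a timed game that realises
$\{(\nu,p):\Circ_{\nu,p}\models\Phi\}$.
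\end{lemma}

We give the construction here and verify it in the appendix. Using fresh
existential variables and the totality of $<$, we may assume that $\Phi$ has
no negations and that its atoms have the forms
\[ u=v,\qquad u<v,\qquad u=\sigma_i(v),\qquad P_j(\bar u_j). \]
Constants occur only in the first two forms. The predicate $P_j$ is always
applied to the variables $\bar u_j$ of its rule. To achieve this, replace
$P_j(\bar v)$ by
$\exists\bar w\,(\bar w=\bar v\wedge\exists\bar u_j\,(\bar u_j=\bar w\wedge
P_j(\bar u_j)))$.

The auxiliary clocks are a timer $s$, a clock $y_0$ for the constant $0$,
and a clock $y_u$ for each variable $u$. If $u$ is the constant $\nu_i$,
then $y_u$ stands for $x_i$. All clocks except $s$ are called
\emph{registers}. A valuation represents the assignment
\[ \val(u)=\fract(y_u-y_0). \]
An \emph{idle} location has, for each register $y$, two self-loops that
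reset $y$, guarded by $y=1$ and $y=2$ respectively. Delays and these loops
do not change the assignment.

The final location $\ell'$ has no outgoing edges. An \emph{exit} is an edge
to $\ell'$ that requires $x_j<1$ for all $j$ and resets all auxiliary
clocks. There is a location $\top$ with an exit and, for each $j$, a
self-loop that resets $x_j$.

Each subformula of $\Phi$, including the bodies of its rules, is an idle
location, and $\ell$ is the main formula. The remaining edges are listed
below. Edges are controllable and unguarded unless stated otherwise, and
intermediate locations have only the edges shown.
\begin{itemize}
\item From $\psi_1\vee\psi_2$ there are edges to $\psi_1$ and $\psi_2$.
\item From $P_j(\bar u_j)$ there is an edge to $\varphi_j$.
\item From $\exists u\,\psi$ there is an edge to $\psi$ that resets $y_u$.
\item From $\psi_1\wedge\psi_2$ an edge resetting $s$ leads to an
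intermediate location. This has an uncontrollable edge to $\psi_1$ and a
controllable edge to $\psi_2$, both guarded by $s=0$.
\item From $\forall u\,\psi$ an edge resetting $s$ leads to an intermediate
location. This has an uncontrollable edge to $\psi$, guarded by $s<1$ and
resetting $y_u$, and a controllable edge to $\top$, guarded by $s=1$.
\item From $u=v$ there is an edge to $\top$, guarded by
$y_u=0\wedge y_v=0$.
\item From $u<v$ an edge guarded by $y_0=0\wedge y_u<1\wedge y_v<1$ leads to
an intermediate location. This has an edge to $\top$, guarded by
$y_u<1\wedge y_v=1$.
\item From $u=\sigma_i(v)$ an edge guarded by $y_u=0$ and resetting $x_i$
leads to a second idle location. This has an exit with the additional guard
$y_v=0$. Both locations have a self-loop resetting $x_j$ for each $j\ne i$.
\end{itemize}
The game does not mention $p$. In the last item it merely transfers
$\val(u)-\val(v)$, modulo $1$, to the clock $x_i$. The comparison with $p_i$
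is made by the target.

\subsection{Rational Targets}
Fix a class of pairs $(\nu,p)$. Call a relation on $\Circ_{\nu,p}$
\emph{decided} if there are two inductive formulas that define it and its
complement throughout the class. Decided relations are closed under
first-order operations. They may also be used, with either polarity, inside
a further positive system: replace each literal by the appropriate inductive
formula and merge the systems. The least solution of the merged system is
obtained by first solving the old rules and then the new ones. In
particular, an inductive formula can be relativised to a structure whose
universe and relations are decided.

Forward orbits are defined by the rule
\[ O_i(u,v)\Leftarrow v=u\vee\exists w\,(O_i(u,w)\wedge v=\sigma_i(w)). \]
We also use the inductive sentences
\begin{align*}
\mathsf{Rat}&=\textstyle\bigwedge_i O_i(\sigma_i(0),0),\\
\mathsf{Irr}_i&=\forall w\,\bigl(w=0\vee\exists v\,(O_i(0,v)\wedge0<v<w)\bigr).
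\end{align*}
Orbits of a rational rotation are finite cycles, and forward orbits of an
irrational rotation are dense and have no repetitions. Hence $\mathsf{Rat}$
holds exactly when $p$ is rational, and $\mathsf{Irr}_i$ holds exactly when
$p_i$ is irrational.

We need the theorem of Immerman and Vardi~\cite{Imm86,Vardi82}: every
polynomial-time property of finite ordered structures is defined by an
inductive sentence. The sentence can be computed from a machine for the
property and its time bound.

\begin{lemma}\label{lem:rat}
If $R$ satisfies (b) and (c), then there is an inductive sentence $\Phi_0$
such that, for all $\nu$ and all rational $p$,
$\Circ_{\nu,p}\models\Phi_0$ if and only if $(\nu,p)\in R$.
\end{lemma}

\begin{proof}
Let $b$ be the least common denominator of $p$. Write $u\sim v$ if
$u-v\in\frac1b\Z$. The $p_i$ generate the group $\frac1b\Z/\Z$. So $\sim$ is
the composition of $O_1,\ldots,O_n$, and is defined by an inductive formula.

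For its complement we quantify universally along cycles. Given an inductive
formula $\psi(v)$, possibly with further free variables that are carried
along as arguments, add the rule
\[ A(u,v)\Leftarrow\psi(v)\wedge\bigl(v=u\vee A(u,\sigma_i(v))\bigr). \]
Then $A(u,\sigma_i(u))$ says that $\psi$ holds on the whole $\sigma_i$-cycle
of $u$. Nesting this for $i=1,\ldots,n$ expresses that $\psi(v)$ holds for
all $v\sim u$. Taking $\psi(v)$ to be $v\ne w$ defines $u\not\sim w$. Thus
$\sim$ is decided.

The class of $0$ is the grid $\{0,\frac1b,\ldots,\frac{b-1}b\}$. It contains
$p_j=\sigma_j(0)$. It also contains $\floor{b\nu_j}/b$, which is the largest
grid point not exceeding $\nu_j$. The least element of the class of $\nu_j$
is $\fract(b\nu_j)/b$. Hence the ordered grid with these $2n$ constants is
decided, and so is the statement $\tp(b\nu)=\tau$ for each order type
$\tau$.

Fix $\tau$. Given the grid and its constants, we can compute a valuation
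$\nu^*$ with denominator $(n+1)b$ such that $\floor{b\nu^*}=\floor{b\nu}$
and $\tp(b\nu^*)=\tau$. By (c), $(\nu,p)\in R$ if and only if
$(\nu^*,p)\in R$. The latter point has $O(1+\log b)$ bits, so by (b) its
membership is decidable in time polynomial in $b$, the size of the grid. The
Immerman--Vardi theorem gives an inductive sentence for this property.
Relativise it to the grid, conjoin it with $\tp(b\nu)=\tau$, and take the
disjunction over $\tau$.
\end{proof}

\subsection{Irrational Targets}
\begin{lemma}\label{lem:irr}
If $R$ satisfies (a), then for each $i$ there is an inductive sentence
$\Phi_i$ such that, whenever $p_i$ is irrational,
$\Circ_{\nu,p}\models\Phi_i$ if and only if $(\nu,p)\in R$.
\end{lemma}

\begin{proof}
We interpret $\Reals$ in $\Circ_{\nu,p}$ by decided relations. Represent
$k\in\N$ by the \emph{numeral} $[k]=\fract(kp_i)$. The numerals are distinct
and dense, and they are defined by $O_i(0,u)$. For the complement, add the
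rule
\[ B(u,w,v)\Leftarrow v\ne u\wedge\bigl(0<v<w\vee B(u,w,\sigma_i(v))\bigr). \]
Then $B(u,w,0)$ says that some $[k]$ lies in $(0,w)$ and that none of
$[0],\ldots,[k]$ equals $u$. If $u$ is not a numeral, this holds for all
$w>0$ by density. If $u=[m]$, it fails for every positive $w$ below
$[1],\ldots,[m]$. So the non-numerals are defined by
$\forall w\,(w=0\vee B(u,w,0))$, and the set of numerals is decided.

The successor function on numerals is $\sigma_i$. The recursion equations
for addition and multiplication therefore give inductive definitions of
their graphs. The same holds for $k\mapsto\floor{kp_i}$, which grows by one
from $k$ to $k+1$ if $[k+1]<[k]$, and is unchanged otherwise. These
functions are total on the numerals, so their graphs are decided: a value is
wrong exactly when some other value is right.

For $u\in[0,1)$ and natural numbers $a$ and $m>0$, density gives
\[ u<\tfrac am\iff\exists k\,\bigl(u<[k]\ \wedge\
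\floor{mkp_i}<a+m\floor{kp_i}\bigr), \]
since the second conjunct is equivalent to $[k]<a/m$. Thus comparison of
points of $[0,1)$ with rational numbers is decided.

Represent the real number $m-m'+u$ by the triple $([m],[m'],u)$, where
$\min(m,m')=0$. Every real has exactly one representation, and the integers
are those with $u=0$. The Dedekind cut of a represented real is first-order
definable from the relations above. Order, sum and product of reals are
first-order definable from their cuts and the arithmetic of the rationals.
We obtain a decided copy of $\Reals$, in which $\nu_j$ and $p_j$ are
represented by $(0,0,\nu_j)$ and $(0,0,\sigma_j(0))$. Let $\Phi_i$ be the
inductive definition of $R$, relativised to this copy.
\end{proof}

\subsection{The Characterisation}
\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose that a game with $N$ clocks realises $R$. The formula $\Force$ is a
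positive system over $\Reals$, with one predicate for each location and with
the target valuation as an additional argument. This gives (a).

Let $p$ be rational with least common denominator $b$. Multiply all
constants by $b$, and form the region graph~\cite{AD94} with maximal
constant $bc$, where $c\ge1$ bounds the constants of the game. The scaled
target is a single region. The set of configurations that force it is a
union of regions, computable in time polynomial in the size of the region
graph~\cite{MPS95}. This gives (c). For a fixed game there are $O(b^N)$
regions, and $b\le2^\beta$, which gives (b).

Conversely, suppose that (a), (b) and (c) hold. By Lemmas~\ref{lem:rat}
and~\ref{lem:irr}, the inductive sentence
\[ (\mathsf{Rat}\wedge\Phi_0)\vee\bigvee_{i=1}^n(\mathsf{Irr}_i\wedge\Phi_i) \]
holds in $\Circ_{\nu,p}$ exactly when $(\nu,p)\in R$. Now apply
Lemma~\ref{lem:game}.
\end{proof}

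The game is obtained effectively from an inductive definition of $R$ and a
machine for (b) with its time bound.

\begin{proof}[Proof of Corollary~\ref{cor:wild}]
Take $R=[0,1)\times Y$. Condition (c) is trivial. In the first item $Y$ is
arithmetical, and (b) holds by assumption. In the second item $R$ has no
rational points. In both items $R$ is first-order definable in $\Reals$, so
(a) holds.

A complete $\Pi^1_1$ set of irrationals can be defined without parameters
and is not Borel. Finally, there is a parameter-free $\Sigma^1_2$ formula
that defines a non-measurable set of irrationals in $(0,1)$ if
$V=L$~\cite{Jech03}. On the other hand, all $\Sigma^1_2$ sets are measurable
under Martin's axiom together with the failure of the continuum
hypothesis~\cite{MS70}. The game built from this formula is a fixed finite
object, and the proof of its correctness is carried out in ZFC.
\end{proof}

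\section{Complexity of the Steering Problem}\label{sec:steer}
In this section we prove Theorem~\ref{thm:steer} and the time bound in
Theorem~\ref{thm:def}.

\subsection{Upper Bounds}\label{sec:sweep}
We return to the abstraction of Section~\ref{sec:abs}, with
$\varphi=\Force$ and a fixed case. Unfolding $\until$ shows that the set of
winning vertices is $\hat T\cup V$, where $V$ is the least solution of
\[ V=U(\hat T\cup V)\cap\bigl(\hat T\cup C(\hat T\cup V)\cup
\nxt^{-1}(V)\bigr). \]
At position $h$ this equation refers only to positions $h$ and $h+1$, and,
through edges that reset $x_1$, to position $0$.

For $X\subseteq Q$, modify the equation so that an edge resetting $x_1$
counts as leading into $\hat T\cup V$ exactly when it leads to a state in
$X$. Let $V^X$ be the least solution, and let $V^X_h\subseteq Q$ be its
slice at position $h$. This slice can be computed in exponential time from
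$X$, the label of $h$, and $V^X_{h+1}$; the last is not needed when $h=K$.
So the slices are the states of a deterministic automaton that reads the
labels from $K$ down to $0$. Define the monotone function
\[ F(X)=\{q\in Q:(q,0)\in\hat T\cup V^X\}. \]
By the diagonal rule for least fixed points, $V=V^{X^*}$, where $X^*$ is the
least fixed point of $F$.

\emph{Computing the formula.} By monotonicity, a vertex $v$ is winning if
and only if $v\in\hat T\cup V^X$ for every $X$ with $F(X)\subseteq X$. Mark
position $0$, the position of $v$, and the positions with a nonempty label.
There are $O(n)$ marks. For each $X$, distinguish the possible orderings of
the marks and the possible slices at the marks. The condition that a gap
between two marks transforms one given slice into another is ultimately
periodic in the length of the gap, with threshold and period
$O(2^{|Q|})$. We therefore obtain the formulas $\chi_q$ in doubly
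exponential time. The remaining case distinctions in Section~\ref{sec:abs}
contribute an exponential factor. This completes the proof of
Theorem~\ref{thm:def}.

\emph{Membership in EXPSPACE.} Use the reduction in the proof of
Theorem~\ref{thm:def}, with $\nu=\zero$, and guess a case. In the presence
of a phase clock, also guess the order type of the values~\eqref{eq:mem}.
These values are independent of $\floor{\nu'}$, and they are arbitrary
except that $y_n=0$. The guesses determine the initial vertex $(q_0,0)$.

This vertex is winning if and only if there are sets
$X_0,\ldots,X_{|Q|}$ with $X_0=\emptyset$, $X_{j+1}\subseteq F(X_j)$ and
$q_0\in X_{|Q|}$. Guess these sets. Then guess the labels one at a time,
from right to left, checking that they come from some vector $k$ in the
chosen case. Run the automata for all the $X_j$ in parallel, and check the
inclusions at position $0$. Neither $k$ nor the current position needs to be
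stored. The procedure uses exponential space, and Savitch's theorem applies.

\subsection{EXPSPACE-Hardness}
Following~\cite{JOS18}, we let the remaining time index a cell of a
computation table. It is EXPSPACE-hard to decide whether a deterministic
Turing machine accepts the empty input, given a number $M\ge3$ in binary
such that the machine stays within $M-1$ cells. Concatenate the successive
configurations of the machine, each preceded by $\#$, into an infinite
sequence $a_0a_1\ldots$, repeating a halting configuration forever. Then
$a_0=a_M=\#$, the symbol $a_1$ holds the initial state, and
$a_2,\ldots,a_{M-1}$ are blank. For $t>M$,
\[ a_t=\delta(a_{t-M-1},a_{t-M},a_{t-M+1}), \]
where the local rule $\delta$ maps three blanks to a blank. We may assume
that the machine accepts exactly when a designated non-blank symbol
$\mathit{acc}$ occurs in the sequence.

The game has a clock $x$ and a second clock that is never reset. Each symbol
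is a location, and there is a location $\ell'$ without outgoing edges. There
are controllable edges to $\ell'$, all resetting $x$: from $\#$ with guard
$x=0$ or $x=M$, from $a_1$ with guard $x=1$, and from the blank with guard
$1<x<M$.

In addition, at a symbol $a$ and with $x=0$, Controller may choose a triple
with $\delta(b_{-1},b_0,b_1)=a$. Environment then chooses
$j\in\{-1,0,1\}$. This choice is implemented by three edges guarded by
$x=0$, two of which are uncontrollable. Finally, a controllable edge with
guard $x=M-j$ resets $x$ and leads to $b_j$.

Call $(a,t)$ \emph{good} if, from location $a$ with $x=0$, Controller can
force the play to enter $\ell'$ after exactly $t$ time units. We show by
induction that, for $t\in\N$, $(a,t)$ is good if and only if $a=a_t$. If
$t\le M$, choosing a triple loses against $j=-1$, and the direct edges give
the claim. If $t>M$, the direct edges cannot be used, and a triple wins
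exactly when $b_j=a_{t-M+j}$ for all $j$. For $t\notin\N$, a similar
induction on $\lceil t\rceil$ shows that $(a,t)$ can be good only if $a$ is
blank.

A configuration at $\ell'$ determines the time at which $\ell'$ was entered.
So $\tuple{\mathit{acc},\zero}$ forces some configuration at $\ell'$ if and
only if the machine accepts, and in that case it forces an integral one.
This proves both lower bounds.

\subsection{Undecidability}
Given a Turing machine, let $A$ be the set of $m$ such that it halts within
$m$ steps. Construct the game of Corollary~\ref{cor:wild} for $A$. Every
exit of this game resets the auxiliary clocks and requires $x_1<1$. Hence a
configuration at $\ell'$ determines the valuation $(p,\zero)$, with
$p\in[0,1)$, at which $\ell'$ was entered. Some configuration at $\ell'$ can
therefore be forced if and only if $A$ is nonempty, that is, if and only if
the machine halts. This completes the proof of Theorem~\ref{thm:steer}.

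\section{Conclusion}
We have separated the two ways in which a target configuration enters a
timed game. Its integer parts can always be handled in Presburger
arithmetic, once the fractional parts are confined to a fixed grid. Its
fractional parts can be handled in linear arithmetic when the time of
arrival is known modulo~$1$. Without this knowledge, forcing on the unit
cube obeys no restrictions beyond the three in Theorem~\ref{thm:char}.

Several questions remain. Theorem~\ref{thm:char} does not describe how the
dependence on large integer parts varies with the denominator of the target.
Its proof also uses many clocks, and we do not know whether the steering
problem is decidable with two. Finally, our time bound is for the formula
$\Force$ only, and we have not determined the cost of Theorem~\ref{thm:def}
for the full $\mu$-calculus.

\appendix

\subsection{Proof of Lemma~\ref{lem:game}}
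Fix $\nu,p\in[0,1)^n$ and consider the game of Section~\ref{sec:game} with
target $\tuple{\ell',(p,\zero)}$. The auxiliary clocks are zero in the
target, so it can be hit only at the instant of an exit. In the initial
valuation $(\nu,\zero)$, every constant of $\Circ_{\nu,p}$ has its intended
value. Resetting $y_u$ gives the variable $u$ the value $\fract(-y_0)$. This
runs through all of $[0,1)$ during any half-open time interval of
length~$1$.

\emph{If $\Phi$ is false, then Controller cannot force the target.}
Evaluate formulas in the least solution of the system. Environment maintains
the invariant that each subformula is false when its location is entered.
For disjunctions and existential quantifiers, every choice of Controller
preserves the invariant. If $P_j(\bar u_j)$ is false, then so is
$\varphi_j$. At a conjunction, Environment moves at once if $\psi_1$ is
false, and otherwise does nothing. At a universal quantifier there is an
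instant with $s<1$ at which resetting $y_u$ produces a counterexample.
Controller cannot leave before $s=1$, and Environment moves as soon as a
proposed delay includes that instant.

It remains to consider a false atom of the other three forms. The guard
$y_u=0\wedge y_v=0$ implies $\val(u)=\val(v)$. In the gadget for $u<v$, the
first guard ensures $y_u=\val(u)$ and $y_v=\val(v)$, and the second guard
can then be met only if $\val(u)<\val(v)$. In the gadget for
$u=\sigma_i(v)$, we have $x_i\equiv y_u\pmod1$ in the second location.
At the exit $y_v=0$, so
\[ x_i\equiv y_u-y_v\equiv\val(u)-\val(v)\pmod 1. \]
If the atom is false, this rules out $x_i=p_i$. Thus no play consistent with
the strategy of Environment hits the target.

\emph{If $\Phi$ is true, then Controller can force the target.}
From $\top$ she wins by resetting each $x_j$ after $1-p_j$ time units and
exiting after one time unit.

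Call a valuation \emph{tidy} if all registers are at most $2$. Suppose that
an idle location is entered with a tidy valuation. Controller resets every
register as soon as it equals $1$ or $2$, and first waits for one time unit.
From then on, at each instant and after the resets that are due, every
register is less than $1$. Idle locations have no uncontrollable edges, so
she can wait as long as she wishes.

Let $P_j^\xi$ be the ordinal approximants of the least solution. We claim
that, if $\psi$ is true with the predicates read as $P_j^\xi$, then every
tidy configuration at $\psi$ that represents the given assignment forces the
target. The proof is by induction on $\xi$ and, for fixed $\xi$, on $\psi$.

At a disjunction or an existential quantifier, Controller chooses a true
disjunct or a witness. If $P_j(\bar u_j)$ is true at stage $\xi$, then
$\varphi_j$ is true at an earlier stage. At a conjunction, she enters the
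intermediate location and proposes the edge to $\psi_2$ with no delay. Both
possible outcomes are winning by induction. At a universal quantifier, she
enters the intermediate location with all registers less than $1$, and
proposes the edge to $\top$ after delay $1$. If Environment intervenes, the
valuation is still tidy and the new instance of the body is true.

For a true atom $u=v$ or $u<v$, she waits until the guards hold and proceeds
to $\top$. For a true atom $u=\sigma_i(v)$, she chooses a time $t$, at least
two time units after entry, at which $y_u=0$. At time $t$ she takes the edge
that resets $x_i$. For each $j\ne i$ she resets $x_j$ at time $t+p_i-p_j$.
At time $t+p_i$ the register $y_v$ is integral, and hence zero after the
resets that are due. She then exits with $x_j=p_j$ for all $j$.

This proves the claim. The initial valuation is tidy, so the lemma
follows.\hfill$\square$

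\end{document}
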